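# Unmatched Control Barrier Functions: A Short Proof of a Corrected Safety Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This work revisits the theorem of Lopez and Slotine that an unmatched control barrier function, paired with an adaptation gain adjusted online, keeps an uncertain system safe. The theorem is false as printed, and a planar counterexample is given. Its conclusion is then proved, with the same controller and adaptation law, under one added inequality on the design parameters. The proof takes one derivative and compares two instants of time. It needs no comparison lemma and no growth condition on the class $\mathcal K_\infty$ function. The added inequality is necessary: whenever it fails, some system meeting all the original hypotheses leaves the safe set. Like the original argument, the proof assumes that the parameter estimate and the gain variable stay in their prescribed ranges.

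## 1 Introduction

A control barrier function certifies safety for a given model, and adaptive safety extends the certificate to models with unknown parameters. Taylor and Ames [1] did this by subtracting the squared estimation error from the barrier function and making the difference nondecreasing. Lopez, Slotine, and How [2] tightened the safe set and relaxed monotonicity to a differential inequality, a method that remains in use [3]. When the barrier function depends on the parameters, both [1] and [2] require it to be designed for modified dynamics. Lopez and Slotine [4] proposed to design it for the actual dynamics and to absorb the motion of the estimate by varying the adaptation gain, as in their work on stabilization [5].

The main theorem of [4] cannot be proved as printed, because it is false. Its proof compares a barrier-like function with a threshold that moves with the gain, and the motion of the threshold is not accounted for. We know of no other proof and no earlier correction. All references to [4] are to the arXiv version; the conference version was not examined.

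This work gives a shorter proof that covers every choice of design parameters for which the theorem is valid. Assuming, as [4] does, that the estimate and the gain variable stay in range, Theorem 1 bounds the barrier function from below by an explicit constant. Safety follows when this constant is nonnegative, and Theorem 2 shows that the constant cannot be improved. For all other design parameters, Corollary 1 restores safety by enlarging the margin required of the controller and the initial state. The barrier-like function and its derivative are taken from [4]. Using monotonicity only after the last crossing of a level is a standard device for barrier functions (see, e.g., [6]). What is new is the bound that this device gives here, together with its optimality.

**Notation:** The parameter estimate is $\hat\theta$ and its error is $\tilde\theta\triangleq\hat\theta-\theta$. Gradients are column vectors. Along a solution, $h$ or $h(t)$ stands for $h_{\hat\theta(t)}(x(t))$, and $v$ or $v(t)$ stands for $v(\rho(t))$.

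## 2 Problem Formulation

The plant is

$$
\dot x=f(x)-\Delta(x)^\top\theta+g(x)u, \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb U\subseteq\mathbb R^m$, and the constant vector $\theta\in\mathbb R^p$ is unknown. The maps $f,\Delta,g$ are known and locally Lipschitz. A function $h_\theta(x)$, continuously differentiable in $(x,\theta)$, defines the safe sets $\mathcal C_\theta\triangleq\{x:h_\theta(x)\ge0\}$. The goal is to keep $x(t)\in\mathcal C_{\hat\theta(t)}$, that is, $h(t)\ge0$.

**Assumption 1.** A compact set $\Theta$ containing $\theta$ is known, and it has more than one point.

Let $\tilde\vartheta_i$ be the width of $\Theta$ in the $i$th coordinate. For an adaptation gain $\gamma>0$, define the margin

$$
c\triangleq\tfrac1{2\gamma}\tilde\vartheta^\top\tilde\vartheta>0 .
$$

Then $0\le\frac1{2\gamma}\tilde\theta^\top\tilde\theta\le c$ whenever $\hat\theta\in\Theta$.

## 3 Background: Adaptive Safety

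This section recalls the design of [4]. Throughout, $\alpha$ is an extended class $\mathcal K_\infty$ function in the sense used there: a continuous, strictly increasing map $\mathbb R\to\mathbb R$ with $\alpha(0)=0$.

**Definition 1 (Unmatched Control Barrier Function [4]).** The function $h_\theta(x)$ is an *unmatched control barrier function* (uCBF) if, for some $\alpha$ and all $\theta\in\Theta$,

$$
\sup_{u\in\mathbb U}\nabla_xh_\theta(x)^\top\left[f(x)-\Delta(x)^\top\theta+g(x)u\right]\ge-\alpha(h_\theta(x)).
$$

**Definition 2 (Scaling Function [4]).** A *scaling function* is a continuously differentiable function $v$ such that $1\le v(\rho)\le\zeta<\infty$ and $\nabla v(\rho)>0$ for all $\rho$ in a set $\mathcal R\subset\mathbb R$.

Since $\rho$ evolves continuously, we take $\mathcal R$ to be an interval of positive length. We write $\underline v\triangleq\inf_{\mathcal R}v$ and $\overline v\triangleq\sup_{\mathcal R}v$, so that $1\le\underline v<\overline v<\infty$.

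The controller is required to satisfy

$$
\nabla_xh_{\hat\theta}(x)^\top\left[f(x)-\Delta(x)^\top\hat\theta+g(x)u\right]\ge-\alpha\big(h_{\hat\theta}(x)-c\big). \tag{2}
$$

In [4] this condition is displayed with a supremum over $u$, but it is used as a constraint on the applied input. The adaptation law, with a design parameter $\eta>0$, is

$$
\dot{\hat\theta}=\gamma v(\rho)\Delta(x)\nabla_xh_{\hat\theta}(x), \tag{3a}
$$

$$
\dot\rho=-\frac{v(\rho)}{\nabla v(\rho)}\,\frac{\nabla_{\hat\theta}h_{\hat\theta}(x)^\top\dot{\hat\theta}}{h_{\hat\theta}(x)+\eta}. \tag{3b}
$$

The gain is *admissible* [4, Corollary 1] if $h(0)>0$ and $\gamma\ge\tilde\vartheta^\top\tilde\vartheta/(2h(0))$, or equivalently

$$
h(0)\ge c. \tag{4}
$$

The argument in [4] uses the bound on $\tilde\theta$ and the properties of $v$ at every instant. We make this premise explicit.

**Assumption 2.** On the time interval considered, the closed-loop solution exists with $\hat\theta(t)\in\Theta$ and $\rho(t)\in\mathcal R$.

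The statement under study is the following.

**Claim ([4, Theorem 2]).** *Let $h_\theta(x)$ be an uCBF on the set where $h_\theta(x)\ge c$, with $\kappa\alpha(r)\le\alpha(\kappa r)$ for all $\kappa\ge1$. For any scaling function, any $\eta>0$, and any admissible gain, every locally Lipschitz controller satisfying (2), together with the law (3), gives $h(t)\ge0$ for all $t$.*

## 4 Main Results

### 4.1 Overview

Section 4.2 states and proves the corrected theorem, and it depends on nothing that follows. Section 4.3 shows that the correction is needed and cannot be weakened.

### 4.2 Direct Adaptive Safety

**Theorem 1.** *Let Assumptions 1 and 2 hold. For any scaling function, any $\eta>0$, and any admissible gain, every locally Lipschitz controller satisfying (2), together with the law (3), gives*

$$
h(t)\ \ge\ \ell\triangleq\frac{\underline v\,(c+\eta)-c}{\overline v}-\eta \tag{5}
$$

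*for all $t$. In particular, the conclusion of the Claim holds whenever $\ell\ge0$, that is, whenever*

$$
(\overline v-\underline v)\,\eta\ \le\ (\underline v-1)\,c. \tag{6}
$$

*Proof.* Let $B\triangleq v\,(h+\eta)-\frac1{2\gamma}\tilde\theta^\top\tilde\theta$. By (3b), the terms $\dot v\,(h+\eta)$ and $v\,\nabla_{\hat\theta}h^\top\dot{\hat\theta}$ in $\dot B$ cancel. Then (3a), (1), and (2) give

$$
\dot B=v\,\nabla_xh^\top\big(\dot x-\Delta^\top\tilde\theta\big)=v\,\nabla_xh^\top\big(f-\Delta^\top\hat\theta+gu\big)\ge-v\,\alpha(h-c),
$$

so $B$ does not decrease while $h\le c$.

If $h(t)\ge c$, then (5) holds because $\ell<c$. Otherwise, by (4), there is a last time $t_0<t$ with $h(t_0)=c$, and $h\le c$ on $[t_0,t]$. Hence

$$
v(t)\,\big(h(t)+\eta\big)\ \ge\ B(t)\ \ge\ B(t_0)\ \ge\ \underline v\,(c+\eta)-c\ >\ 0 .
$$

Dividing by $v(t)\le\overline v$ gives (5). ∎

*Remark 1.* After differentiating $B$, the proof in [4] takes three more steps. It moves $v$ inside $\alpha$ using $\kappa\alpha(r)\le\alpha(\kappa r)$, bounds the argument of $\alpha$ in terms of $B$, and applies a comparison argument. None of these steps is needed above, where the only property of $\alpha$ used is that $\alpha(r)\le0$ for $r\le0$. The last display also keeps the denominator $h+\eta$ in (3b) away from zero.

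*Remark 2.* The comparison step is the one that fails in [4]. There, $B\ge\eta v$ is inferred from $\dot B\ge-\alpha(B-\eta v)$. That inequality gives only

$$
\tfrac{d}{dt}(B-\eta v)\ge-\alpha(B-\eta v)-\eta\dot v,
$$

and the last term is negative whenever the gain rises.

Condition (6) has a simple interpretation. When $h$ crosses the level $c$, the function $B$ exceeds $\eta\underline v$ by at least $(\underline v-1)c$. Afterwards the threshold $\eta v$ can exceed $\eta\underline v$ by at most $(\overline v-\underline v)\eta$. The condition asks that the first amount cover the second. It can also be read as an upper bound on the gain, so under Assumption 2 the Claim is true as worded if "admissible" is redefined to mean

$$
\frac{\tilde\vartheta^\top\tilde\vartheta}{2h(0)}\ \le\ \gamma\ \le\ \frac{\underline v-1}{\overline v-\underline v}\cdot\frac{\tilde\vartheta^\top\tilde\vartheta}{2\eta}.
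$$

For any $\gamma$, condition (6) can be met by tuning $v$ and $\eta$ alone. One choice is $v(\rho)=2+\arctan\rho$ on $[0,10]$ with $\eta\le2c/\pi$. On the other hand, (6) fails for every $\eta>0$ when $\underline v=1$, which is the normalization used in [4, Remark 1 and Corollary 1]. The next result covers that case as well.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and use the law (3) with any scaling function and any $\gamma,\eta>0$. Suppose (2) and (4) hold with $c$ replaced by a constant*

$$
\mu\ \ge\ \frac{c+(\overline v-\underline v)\eta}{\underline v}.
$$

*Then $h(t)\ge0$ for all $t$.*

*Proof.* Now $B$ does not decrease while $h\le\mu$. If $h(t)<\mu$, let $t_0<t$ be the last time with $h(t_0)=\mu$. Then

$$
v(t)\big(h(t)+\eta\big)\ge B(t_0)\ge\underline v(\mu+\eta)-c\ge\overline v\eta\ge v(t)\eta,
$$

so $h(t)\ge0$. ∎

### 4.3 Necessity of the Gain Condition

All the examples come from one family. Let $\Theta=[0,1]$ and $\mathbb U=\mathbb R$, so that $c=1/(2\gamma)$, and let $\alpha(r)=r$. For constants $\lambda,k>0$, take

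$$
\dot x_1=-\lambda\theta x_1,\qquad\dot x_2=u,\qquad h_\theta(x)=x_1+x_2-k\theta, \tag{7}
$$

with the smooth controller

$$
u=\lambda\hat\theta x_1+c-h_{\hat\theta}(x). \tag{8}
$$

The uncertainty is unmatched. The function $h_\theta$ is an uCBF everywhere because $\nabla_xh^\top g=1$, and (8) satisfies (2) with equality everywhere.

Let the true parameter be $\theta=1$. Start from $\hat\theta(0)=0$ and $x(0)=(a,\,c-a)$ with $a>0$. Then $h(0)=c$, so the gain is admissible. We have $x_1=ae^{-\lambda t}$, and the rest of the closed loop is

$$
\dot{\hat\theta}=\gamma\lambda vx_1,\qquad
\frac{d}{dt}\frac1v=-\frac{k\,\dot{\hat\theta}}{v\,(h+\eta)},\qquad
\dot h=c-h-\lambda x_1\big(1-\hat\theta+k\gamma v\big). \tag{9}
$$

Here $v$ replaces $\rho$ as a coordinate, which is valid as long as $v\in v(\mathcal R)$.

The first example uses the scaling function suggested in [4].

**Proposition 1.** *The Claim is false, even under Assumption 2. Take $v(\rho)=1+\arctan\rho$ on $\mathcal R=[0,10]$, with $\rho(0)=0$, $\gamma=\lambda=1$, $a=\frac12$, $k=4$, and $\eta=6$. Then Assumption 2 holds on $[0,\infty)$ and $h(1)<0$.*

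*Proof.* Consider the maximal interval on which the solution of (9) satisfies $\hat\theta<1$, $0<v<2$, and $h>-2$. On it, $\hat\theta$ and $v$ increase from $0$ and $1$, so $4\le1-\hat\theta+4v\le9$. The last equation of (9) reads $\frac{d}{dt}\big[e^t(h-\frac12)\big]=-\frac12(1-\hat\theta+4v)$, and therefore

$$
\tfrac12-\tfrac92te^{-t}\ \le\ h(t)\ \le\ \tfrac12-2te^{-t}.
$$

In particular $h\ge\frac12-\frac9{2e}>-2$. The first two equations give $\dot{\hat\theta}\le e^{-t}$ and $\frac d{dt}\frac1v=-\frac{4x_1}{h+6}\ge-\frac12e^{-t}$. Thus

$$
\hat\theta\le1-e^{-t},\qquad \frac1v\ge\frac{1+e^{-t}}2 .
$$

None of the bounds defining the interval is reached in finite time, so the interval is $[0,\infty)$. On it, $\hat\theta\in[0,1)$ and $\rho\in[0,\tan1)\subset\mathcal R$. Finally, $h(1)\le\frac12-\frac2e<0$. ∎

With fast dynamics, the same family comes arbitrarily close to equality in (5).

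**Theorem 2.** *Fix $\gamma,\eta>0$, a scaling function, and $\Theta=[0,d]$ with $d>0$. For every $\epsilon>0$ there are a planar plant, an uCBF, a controller, and an initial condition that satisfy the hypotheses of the Claim, satisfy Assumption 2 on $[0,\infty)$, and give $h(t)<\ell+\epsilon$ at some time. Hence, for given $\gamma,\eta,v$, and $c$, the Claim holds for all systems satisfying Assumption 2 if and only if (6) holds.*

*Proof.* Replacing $(\theta,\hat\theta,\Delta,\gamma)$ by $(\theta/d,\hat\theta/d,d\Delta,\gamma/d^2)$ changes neither $c$ nor the closed loop. We may therefore take $d=1$ and use (7)–(9).

Choose $v_0<v_1$ in the interior of $v(\mathcal R)$, so close to $\underline v$ and $\overline v$ that the positive number $B_0\triangleq v_0(c+\eta)-c$ satisfies $B_0/v_1-\eta<\ell+\epsilon$. Define the decreasing function

$$
q(z)\triangleq\frac1{v_0}-k\int_0^z\frac{dr}{B_0+c(1-r)^2},\qquad0\le z\le1,
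$$

where $k>0$ is fixed by $q(1)=1/v_1$. Set $a=\frac1\gamma\int_0^1q$ and $v(0)=v_0$. None of these choices depends on $\lambda$.

We first verify Assumption 2. Consider the maximal interval on which $\hat\theta<1$, $v>0$, and $h+\eta>0$. By (9), on this interval $\hat\theta$ and $v$ strictly increase and $h\le c$. The function $B=v(h+\eta)-c(1-\hat\theta)^2$ has $\dot B=v(c-h)\ge0$, so $B\ge B(0)=B_0$. With $\hat\theta$ as the independent variable, the first two equations of (9) give

$$
\frac{d}{d\hat\theta}\frac1v=-\frac{k}{B+c(1-\hat\theta)^2},\qquad
\int_0^{\hat\theta(t)}\frac{d\hat\theta}{v}=(1-e^{-\lambda t})\int_0^1q. \tag{10}
$$

Since $B\ge B_0$, the first relation implies $1/v\ge q(\hat\theta)\ge1/v_1$. Hence $v\in[v_0,v_1]$ and $h+\eta\ge B/v\ge B_0/v_1$. The second relation then implies $\int_0^{\hat\theta(t)}q\le(1-e^{-\lambda t})\int_0^1q$, so $\hat\theta$ cannot reach $1$ in finite time. The interval is therefore $[0,\infty)$, and Assumption 2 holds on it.

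Now let $\lambda\to\infty$ and put $t_\lambda=\lambda^{-1/2}$. Since $0\le\dot B\le v_1(c+\eta)$, we have $B\to B_0$ uniformly on $[0,t_\lambda]$. By the first relation in (10), $1/v-q(\hat\theta)\to0$ uniformly there. The second relation then gives $\int_0^{\hat\theta(t_\lambda)}q\to\int_0^1q$. As $q\ge1/v_1$, it follows that $\hat\theta(t_\lambda)\to1$, and so $v(t_\lambda)\to v_1$. Therefore

$$
h(t_\lambda)=\frac{B(t_\lambda)+c\big(1-\hat\theta(t_\lambda)\big)^2}{v(t_\lambda)}-\eta\ \longrightarrow\ \frac{B_0}{v_1}-\eta<\ell+\epsilon .
$$

If (6) fails, then $\ell<0$, and $\epsilon=-\ell$ gives an unsafe solution. If (6) holds, Theorem 1 applies. ∎

*Remark 3.* Assumption 2 is a real restriction, both here and in [4], and the law (3) does not enforce it. For some plants and controllers satisfying (2) and (4), no continuous estimate confined to $\Theta$ preserves safety. See Proposition 2 in the Appendix.

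## 5 Extension: Composite Adaptation and High Relative Degree Constraints

The same proof applies to two variants treated in [4]. The composite law of [4, Theorem 3] uses the prediction error $\varepsilon\triangleq\dot x-(f-\Delta^\top\hat\theta+gu)=\Delta^\top\tilde\theta$.

**Corollary 2.** *Theorem 1 and Corollary 1 remain true if $-\beta\Delta(x)\varepsilon$, with $\beta>0$, is added to the right side of (3a) and the resulting $\dot{\hat\theta}$ is used in (3b).*

*Proof.* The cancellation due to (3b) is unaffected, and $\dot B$ gains the nonnegative term $\frac\beta\gamma\|\Delta^\top\tilde\theta\|^2$. ∎

For constraints of high relative degree, [4, Theorem 5] replaces $h_\theta$ in (2) and (3) by a continuously differentiable sliding variable $s_\theta$. It assumes that $s_{\hat\theta}\ge0$ along the solution implies $h_{\hat\theta}\ge0$. Under Assumptions 1 and 2, condition (6), and $s_{\hat\theta(0)}(x(0))\ge c$, Theorem 1 applied to $s_\theta$ gives $s_{\hat\theta}\ge0$. Safety then follows from the assumed implication.

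## 6 Concluding Remarks

While the estimate and the gain variable stay in range, the guarantee provided by the design of [4] follows from one fact: the barrier-like function cannot decrease while the barrier function is below the controller's margin. The resulting bound is optimal over all plants, and it gives safety exactly when (6) holds. The leakage and data-driven variants in [4] rely on the step discussed in Remark 2 and were not treated here. It would also be useful to find checkable conditions on the plant and the barrier function that imply Assumption 2.

## 7 Appendix

**Proposition 2.** *Fix any $\gamma>0$. In (7)–(8), take $\lambda=\theta=1$, $k=2c$, and $x(0)=(12c,-11c)$. For every continuous signal $\hat\theta:[0,1]\to\Theta$ with $\hat\theta(0)=0$, conditions (2) and (4) hold, but $h(t)<0$ for some $t\in[0,1]$.*

*Proof.* Conditions (2) and (4) were checked in Section 4.3. Suppose $h\ge0$ on $[0,1]$. Then $z\triangleq x_1+x_2=h+2c\hat\theta$ is nonnegative, and $z(0)=c$. Whenever $z\le c$ we have $\hat\theta\le\frac12$. Since $x_1\ge12c/e$ on $[0,1]$, at such times

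$$
\dot z=-(1-\hat\theta)x_1+c-h\le-\frac{6c}e+c<-c .
$$

Thus $z$ never exceeds $c$, and $z(1)<0$, a contradiction. ∎
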